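# A Short Proof and a Correction of the Regret Bound for Distributed Online Spectral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Chang's distributed online spectral controller (D-OSC), for which an individual regret bound of $\tilde O\big(\frac{n\sqrt{nT}}{(1-\beta)\gamma^3}\big)$ has been stated. Here $n$ is the number of agents, $T$ the horizon, $1-\beta$ the spectral gap of the network and $\gamma$ the stability margin. We give a short analysis that imports no result on spectral filtering, control or distributed optimization. With the original algorithm and hyper-parameters, it yields the stated bound plus a term $\tilde O(n\sqrt T/\gamma^4)$. This term also occurs in the original proof, and a scalar example shows that it cannot be removed. The stated theorem is therefore correct in $n$, $\beta$ and $T$, but false as a bound uniform in $\gamma$. The same analysis gives the full stated rate once the controller is started at zero and its update is preconditioned by one fixed matrix.

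## I. Introduction

An online controller chooses its inputs before the costs and disturbances are revealed, and it is judged against the best fixed policy in hindsight. In the distributed version, each of $n$ agents sees one summand of the cost and can talk only to its neighbors. Chang [1] introduced D-OSC for this problem by adding a consensus step to the spectral controller of Brahmbhatt, Buzaglo, Druchyna and Hazan [2]. The main result, [1, Theorem 1], asserts that every agent $j$ satisfies

$$
\mathrm{Regret}_T^j=\tilde O\Big(\frac{n\nu\sqrt T}{\gamma^3}\Big),\qquad \nu:=\frac{\sqrt n}{1-\beta}. \tag{1}
$$

The proof in [1] follows the network average of the iterates. Since averaging and projection do not commute, it introduces projection residuals and propagates them through powers of the mixing matrix. It also quotes six lemmas from [2], which rely on an intermediate class of truncated policies and on a decay estimate for Hankel eigenvalues.

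There is also a problem with the statement. The final inequality in [1] contains the term $\frac{n}{2\eta}\|M^1-M^*\|^2$. Up to logarithms, $1/\eta$ is of order $\sqrt T/\gamma^3$ and the squared distance can be of order $1/\gamma$. The term is thus of order $n\sqrt T/\gamma^4$. We show that this loss is real, so no proof can establish (1) for D-OSC in all parameter regimes.

The paper makes three contributions.

1. **A short, self-contained proof (Theorem 1).** One nonexpansiveness inequality, used twice, controls the disagreement, the movement and the surrogate regret of the agents. One rank-one identity gives the Hankel decay. Projection residuals, powers of the mixing matrix and the intermediate policy class are not needed.
2. **A matching lower bound for the extra term (Theorem 2).** On every network and from every initialization, D-OSC can incur regret $\Omega(n\sqrt T/\gamma^4)$. For long horizons, Theorem 1 therefore proves (1) in every regime in which it is true.
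3. **A repair (Theorem 3).** With zero initialization and a fixed preconditioner, the same proof gives the rate (1) for all $\gamma$, with unchanged hyper-parameters and communication.

## II. Related Literature

**Online Control:** Agarwal et al. [3] introduced disturbance-feedback controllers. We use their principle that slowly moving parameters keep the true cost close to a surrogate cost. The centralized spectral controller of [2] has regret $\tilde O(\sqrt T/\gamma^4)$, which agrees with Theorem 1 at $n=1$. System-dependent preconditioning appears in [4], for strongly convex costs. Xu [5] improves the dependence on $\gamma$ in the centralized problem with a different algorithm, based on trajectory tracking. We do not claim that $\gamma^{-3}$ is optimal over all algorithms.

**Distributed Control and Optimization:** The closest work is [1], which builds on the distributed disturbance-feedback controller of [6]. We keep its division of the regret into approximation, learning and memory errors. Distributed online gradient descent was analyzed in [7]. Handling a projection by summing the agents' squared distances to a common point is a known device [8]. Choi and Kim [9] apply it to the present update for fixed smooth costs, and Lemma 6 is an online version of that argument.

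**Spectral Filtering:** Hankel filters originate with Hazan, Singh and Zhang [10]. Our comparator is that of [2], and Lemma 4(b) adapts the Lipschitz argument of [10] and [2]. The identity in Lemma 4(a) is the alternating-direction step that underlies the decay bounds of Penzl [11] and of Beckermann and Townsend [12]. Here, powers of four are good enough as shifts, so no rational approximation theory is required.

## III. Preliminaries and Problem Setup

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm; Frobenius norm |
| $\Vert M\Vert_Q$ | $\sqrt{\operatorname{tr}(M^\top QM)}$, for a vector or matrix $M$ and $Q\succ0$ |
| $\Pi^Q_{\mathcal K}$ | Projection onto $\mathcal K$ in the norm $\Vert\cdot\Vert_Q$ |
| $\tilde O$ | Hides polynomials in $\log(T/\gamma)$ and in the constants $G,W,\kappa,\kappa_B,d_1,d_2$ |

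### B. Dynamical System and Cost Model

Agent $i\in[n]$ has state $x_{i,t}\in\mathbb R^{d_1}$ and input $u_{i,t}\in\mathbb R^{d_2}$, with

$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_t .$$

The matrices $A,B$ are known, all trajectories start from $x_1=0$, and $w_t=0$ for $t\le0$. After acting in round $t$, agent $i$ learns its local cost $f_{i,t}$. Communication uses a symmetric doubly stochastic matrix $P$ whose second largest singular value is $\beta<1$. We set $\beta=0$ when $n=1$.

### C. Diagonalizable Stability

**Definition 1.** A gain $K$ is *$(\kappa,\gamma)$-diagonalizably stable* if $A_K:=A+BK=V\Lambda V^{-1}$, where $\Lambda$ is diagonal with entries in $[0,1-\gamma]$ and $\|K\|,\|V\|,\|V^{-1}\|\le\kappa$.

Let $\mathcal S$ be the set of these gains, and let $(x_t^K,u_t^K)$ be the trajectory of the policy $u=Kx$. The individual regret of agent $j$ is

$$
\mathrm{Regret}_T^j=\sum_{t=1}^T\sum_{i=1}^n f_{i,t}(x_{j,t},u_{j,t})-\min_{K\in\mathcal S}\sum_{t=1}^T\sum_{i=1}^n f_{i,t}(x^K_t,u^K_t).
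$$

### D. Spectral Controller

Let $(\sigma_k,\phi_k)$ be the orthonormal eigenpairs, in decreasing order, of the positive definite $m\times m$ matrix

$$H_{kl}=\frac{(1-\gamma)^{k+l-1}}{k+l-1}=\int_0^{1-\gamma}\alpha^{k-1}\alpha^{l-1}\,d\alpha .$$

Put $\mathbf W_t=[w_{t-1},\dots,w_{t-m}]$, and stack the vectors $\sigma_k^{1/4}\mathbf W_t\phi_k$, $k\in[h]$, into one vector $z_t$. If $h>m$, the missing blocks are zero.

**Definition 2.** The *spectral controller* with parameter $M=[M_1,\dots,M_h]\in\mathbb R^{d_2\times d_1h}$ plays $u_t(M)=Mz_t$. Its state is denoted by $x_t(M)$, and the surrogate cost is $\ell_{i,t}(M)=f_{i,t}(x_t(M),u_t(M))$.

With $D=3\kappa^3W/\gamma$, the constraint set of [1] is

$$
\mathcal K=\Big\{M:\ \|M\|\le\kappa^3\sqrt{2h/\gamma},\quad \|x_t(M)\|,\|u_t(M)\|\le D\ \text{ for all }t\in[T]\Big\}.
$$

It is closed and convex because $x_t(M)$ and $u_t(M)$ are affine in $M$. The trajectory constraints may be imposed for the realized disturbances or, to make the projection causal, for all admissible disturbances. Our proofs cover both readings.

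## IV. Main Theoretical Results

We state the algorithm with a fixed $d_2\times d_2$ matrix $Q\succ0$. **D-OSC is the case $Q=I$.**

> **Algorithm 1.** All agents start from a common point $M^{i,1}=M^1\in\mathcal K$. In round $t$, agent $i$ plays $u_{i,t}=M^{i,t}z_t$, recovers $w_t$ from its next state, and sets
> $$M^{i,t+1}=\Pi^Q_{\mathcal K}\Big[\sum_{j=1}^nP_{ji}M^{j,t}-\eta\,Q^{-1}\nabla\ell_{i,t}(M^{i,t})\Big].$$

The assumptions are those of [1], with the normalizations $G,W,\kappa,\kappa_B\ge1$, $\gamma\le2/3$ and $T\ge3$.

**Assumption 1.** $\|B\|\le\kappa_B$, and $\|w_t\|\le W$ for all $t$.

**Assumption 2.** Each $f_{i,t}$ is convex, and $\|\nabla_xf_{i,t}\|,\|\nabla_uf_{i,t}\|\le Gr$ wherever $\|x\|,\|u\|\le r$.

**Assumption 3.** $0\in\mathcal S$.

The hyper-parameters are also those of [1], with $h$ rounded up:

$$
m=\Big\lceil\frac1\gamma\log\frac{8G\kappa_B\kappa^8W^2\sqrt T}{\gamma^3}\Big\rceil,\qquad
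\eta=\frac{\gamma^2}{mh^2\sqrt T},
$$

$$
h=\Big\lceil2\log T\,\log\Big(\frac{600G\kappa_B\kappa^8W^2\sqrt{md_1T}}{\kappa^{5/2}}\log T\,\log^{1/4}\frac2\gamma\Big)\Big\rceil .
$$

The approximation lemma in [1] has $\gamma^{5/2}$ in place of the denominator $\kappa^{5/2}$. Everything below holds for either choice.

**Theorem 1.** *Under Assumptions 1–3, every agent $j$ running D-OSC satisfies*

$$
\mathrm{Regret}_T^j=\tilde O\Big(\frac{n\sqrt{nT}}{(1-\beta)\gamma^3}+\frac{n\sqrt T}{\gamma^4}\Big)\qquad\text{for }T\ge(\nu/\gamma)^2,
$$

*and $\mathrm{Regret}_T^j=\tilde O(n\nu\sqrt T/\gamma^4)$ for every $T\ge3$.*

The condition $T\ge(\nu/\gamma)^2$ is weaker than the one required by the original proof [1, Lemma 2]. Under it, Theorem 1 gives (1) whenever $1/\gamma=\tilde O(\nu)$. For fixed $\gamma$, it gives (1) for all $n$, $\beta$ and $T$.

**Theorem 2.** *Fix any network and any $T\ge\gamma^{-8}$. Consider the scalar system $A=0$, $B=1$, $w_t=1$ $(t\ge1)$, with $G=W=\kappa=\kappa_B=1$. There are two cost sequences satisfying Assumption 2 such that, for every $M^1\in\mathcal K$, at least one of them forces every agent running D-OSC to incur*

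$$\mathrm{Regret}_T^j\ge\frac{n\sqrt T}{4608\,\gamma^4}.$$

If $M^1$ is random, one of the two sequences achieves this with probability at least $1/2$. To see that (1) fails, fix the network, take $T=\lceil\gamma^{-8}\rceil$ and let $\gamma\to0$. The regret is then $\Omega(T)$, whereas (1) would give $\tilde O(T^{7/8})$.

**Theorem 3.** *Let Assumptions 1–3 hold and let $F=(I-A)^{-1}B$. Run Algorithm 1 with $M^1=0$ and $Q=\gamma I+\gamma^2F^\top F$. For $T\ge(\nu/\gamma)^2$, every agent $j$ satisfies*

$$\mathrm{Regret}_T^j=\tilde O\Big(\frac{n\sqrt{nT}}{(1-\beta)\gamma^3}\Big).$$

Theorems 1 and 3 come from one estimate, Lemma 7. They differ in the squared distance from the starting point to the comparator, which is $\tilde O(1/\gamma)$ in the first case and $\tilde O(1)$ in the second. All proofs are in the Supplementary.

## Conclusion

We gave an elementary, self-contained regret analysis of D-OSC. It confirms the dependence on the horizon and the network stated in [1], and it shows that the worst-case exponent of $1/\gamma$ for that algorithm is four. Starting at zero and preconditioning with the steady-state gain $(I-A)^{-1}B$ brings the exponent down to three. We have not determined the optimal joint dependence on the stability margin and the network.

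## References

[1] T.-J. Chang, "A spectral filtering approach to regret analysis of distributed online control for linear dynamical systems," arXiv:2608.02375, 2026.

[2] A. Brahmbhatt, G. Buzaglo, S. Druchyna, and E. Hazan, "A new approach to controlling linear dynamical systems," arXiv:2504.03952, 2025.

[3] N. Agarwal, B. Bullins, E. Hazan, S. M. Kakade, and K. Singh, "Online control with adversarial disturbances," *ICML*, 2019.

[4] N. Agarwal, E. Hazan, and K. Singh, "Logarithmic regret for online control," *NeurIPS*, 2019.

[5] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029, 2026.

[6] T.-J. Chang and S. Shahrampour, "Regret analysis of distributed online control for LTI systems with adversarial disturbances," arXiv:2310.03206, 2023.

[7] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties," arXiv:1006.4039, 2010.

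[8] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

[9] W. Choi and J. Kim, "On the convergence analysis of the decentralized projected gradient descent method," arXiv:2303.08412, 2023.

[10] E. Hazan, K. Singh, and C. Zhang, "Learning linear dynamical systems via spectral filtering," *NeurIPS*, 2017.

[11] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case," *Systems & Control Letters*, vol. 40, 2000.

[12] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM Journal on Matrix Analysis and Applications*, vol. 38, 2017.

## V. Supplementary

### A. Auxiliary lemmas

We first record three direct consequences of the definitions. For $K\in\mathcal S$ and any polynomial $p$,

$$\|p(A_K)\|\le\kappa^2\max_{[0,1-\gamma]}|p|. \tag{2}$$

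In particular $\|x_t^K\|,\|u_t^K\|\le D/3$.

Next, put $C=\kappa_B\kappa^2$. Two trajectories driven by the same disturbances satisfy

$$x_t-x_t'=\sum_{k=1}^{t-1}A^{k-1}B\,(u_{t-k}-u'_{t-k}),\qquad \|A^{k-1}B\|\le C(1-\gamma)^{k-1}. \tag{3}$$

Finally, $\sigma_1\le\operatorname{tr}H\le\log(1/\gamma)$ and $\sum_{k\le m}\|\mathbf W_t\phi_k\|^2=\|\mathbf W_t\|_F^2\le mW^2$. Hence

$$\|z_t\|\le Z:=W\sqrt m\,\log^{1/4}(1/\gamma),\qquad \sum_{k\le m}\|\mathbf W_t\phi_k\|\le mW. \tag{4}$$

**Lemma 4 (Filters).** *Let $q=\lceil\log_4(2m)\rceil$ and $p_k(\alpha)=\sum_{l=1}^m\phi_k(l)\alpha^{l-1}$.*

*(a) For $h<k\le m$, we have $\sigma_k\le9^{-\lfloor h/q\rfloor}\sigma_1$.*

*(b) For $\alpha\in[0,1-\gamma]$, we have $|p_k(\alpha)|\le\sigma_k^{1/4}\sqrt{2/\delta}$, where $\delta=\min\{1-\alpha,2/3\}\ge\gamma$.*

*Proof.* (a) With $\omega_k=k-\frac12$, we have $H_{kl}=(1-\gamma)^{\omega_k+\omega_l}/(\omega_k+\omega_l)$. For $\theta>0$, let $R_\theta=\operatorname{diag}\big(\frac{\omega_k-\theta}{\omega_k+\theta}\big)$, a contraction. Then

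$$(H-R_\theta HR_\theta)_{kl}=2\theta\cdot\frac{(1-\gamma)^{\omega_k}}{\omega_k+\theta}\cdot\frac{(1-\gamma)^{\omega_l}}{\omega_l+\theta},$$

so this difference has rank one. If $R$ is a product of at most $h$ such matrices, telescoping gives $\operatorname{rank}(H-RHR)\le h$. Therefore $\sigma_{h+1}\le\|RHR\|\le\|R\|^2\sigma_1$.

Use each shift $\theta\in\{1,4,\dots,4^{q-1}\}$ exactly $\lfloor h/q\rfloor$ times. Every $\omega_k$ lies in $[\theta/2,2\theta]$ for one of these shifts, and for that shift $|\omega_k-\theta|/(\omega_k+\theta)\le1/3$. Thus $\|R\|\le3^{-\lfloor h/q\rfloor}$.

(b) Let $J=[0,1-\delta]$, so that $\alpha\in J\subseteq[0,1-\gamma]$. For $a\in J$, Cauchy–Schwarz gives

$$p_k(a)^2\le\frac1{1-a^2}\le\frac1\delta,\qquad p_k'(a)^2\le\sum_{l\ge1}l^2a^{2l-2}=\frac{1+a^2}{(1-a^2)^3}\le\frac1{\delta^3}.$$

Hence $p_k^2$ is $2\delta^{-2}$-Lipschitz on $J$. Put $s=p_k(\alpha)^2$. For $0\le y\le s$, we have $p_k^2\ge s-y$ at all points of $J$ within distance $\delta^2y/2$ of $\alpha$. These points form a set of measure at least $\delta^2y/2$, because $\delta^2y/2\le\delta/2\le|J|$. Integrating over the levels,

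$$\sigma_k=\int_0^{1-\gamma}p_k^2\ \ge\ \int_0^s\frac{\delta^2y}2\,dy=\frac{\delta^2s^2}4.\qquad\blacksquare$$

**Lemma 5 (Comparator).** *Let $K\in\mathcal S$. If $\sqrt T<8m$, set $M^*=0$. Otherwise set*

$$M_k^*=KN_k,\qquad N_k=\sigma_k^{-1/4}p_k(A_K),\qquad k\in[h],$$

*with $N_k=0$ for $k>m$. Then $M^*\in\mathcal K$, and for all $i,t$,*

$$\ell_{i,t}(M^*)-f_{i,t}(x_t^K,u_t^K)\le8mGD^2/\sqrt T.$$

*Proof.* In the first case, $M^*$ realizes the policy $0\in\mathcal S$. Both trajectories are bounded by $D/3$, so $M^*\in\mathcal K$ and the costs differ by at most $GD^2\le 8mGD^2/\sqrt T$.

Now let $\sqrt T\ge8m$, so that $q\le\log_4(8m)\le\log T/\log16$. Put $\tau=600C\sqrt{mT}$. We have $h\ge2\log T\log\tau$, $\ 2\log16\cdot\log9>12$ and $\sigma_1\le m$. Lemma 4(a) therefore gives

$$\sigma_k\le9m\tau^{-12}\le\tau^{-8}\qquad(k>h).$$

Orthonormality of the $\phi_k$ gives $\sum_{l\le m}A_K^{l-1}w_{t-l}=\sum_{k\le m}p_k(A_K)\mathbf W_t\phi_k$. Consequently,

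$$u_t^K-u_t(M^*)=K\sum_{l>m}A_K^{l-1}w_{t-l}+K\sum_{h<k\le m}p_k(A_K)\mathbf W_t\phi_k .$$

By (2), (4) and Lemma 4(b),

$$\|u_t^K-u_t(M^*)\|\le\kappa^3W\Big(\frac{e^{-\gamma m}}\gamma+\frac{m\sqrt{2/\gamma}}{\tau^2}\Big)\le\frac{\kappa^3W}{C\sqrt T}.$$

The last step uses $e^{-\gamma m}\le\gamma^3/(8C\sqrt T)$ and $T\ge m\ge1/\gamma$.

By (3), the states and the inputs each differ by at most $D/(3\sqrt T)$, for every admissible disturbance sequence. So $M^*$ meets the trajectory constraints, and the costs differ by at most $GD^2/\sqrt T$. Finally, (2) and Lemma 4(b) give $\|N_k\|\le\kappa^2\sqrt{2/\gamma}$, whence $\|M^*\|\le\kappa^3\sqrt{2h/\gamma}$. $\blacksquare$

The next two lemmas allow a general $Q$. For Theorem 1, only $Q=I$ is needed.

**Lemma 6 (Network).** *Suppose that $\|Q^{-1}\nabla\ell_{i,t}\|_Q\le L$ on $\mathcal K$ for all $i,t$, and put $\rho=\eta L\nu$. Then every agent $j$ satisfies $\|M^{j,t+1}-M^{j,t}\|_Q\le2\rho$, and for every $M\in\mathcal K$,*

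$$\sum_{t=1}^T\sum_{i=1}^n\big[\ell_{i,t}(M^{j,t})-\ell_{i,t}(M)\big]\le\frac{n\|M^1-M\|_Q^2}{2\eta}+5nTL\rho .$$

*Proof.* In this proof, all norms and inner products are those induced by $Q$, with the product inner product on $n$-tuples. The gradient of the convex function $\ell_{i,t}$ at $M^{i,t}$ is then $g_{i,t}=Q^{-1}\nabla\ell_{i,t}(M^{i,t})$. Write $X_t=(M^{i,t})_i$, $g_t=(g_{i,t})_i$ and $\mathbf1M=(M,\dots,M)$. Projection is nonexpansive and $P$ fixes $\mathbf 1M$, so

$$\|X_{t+1}-\mathbf1M\|\le\|P(X_t-\mathbf1M)-\eta g_t\|\qquad\text{for all }M\in\mathcal K. \tag{5}$$

First apply (5) to the mean $\bar M^t\in\mathcal K$ of the iterates, and put $\Delta_t=\|X_t-\mathbf1\bar M^t\|$. Since the mean minimizes the sum of squared distances,

$$\Delta_{t+1}\le\|X_{t+1}-\mathbf1\bar M^t\|\le\beta\Delta_t+\eta L\sqrt n=\beta\Delta_t+(1-\beta)\rho .$$

As $\Delta_1=0$, all these quantities are at most $\rho$. Hence, for every $i$, the points $M^{i,t}$, $M^{i,t+1}$ and $(PX_t)_i$ lie within $\rho$ of $\bar M^t$. This proves the first claim. With convexity, it also gives

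$$\ell_{i,t}(M^{j,t})-\ell_{i,t}(M)\le2L\rho+\langle g_{i,t},M^{i,t}-M\rangle\le4L\rho+\langle g_{i,t},(PX_t)_i-M\rangle .$$

Now square (5) at the given $M$ and use $\|P\|\le1$:

$$2\eta\langle g_t,PX_t-\mathbf1M\rangle\le\|X_t-\mathbf1M\|^2-\|X_{t+1}-\mathbf1M\|^2+\eta^2nL^2 .$$

Sum over $t$ and use $\eta L\le\rho$. $\blacksquare$

**Lemma 7 (Regret).** *Suppose that there are numbers $a_0,a_1,\ldots\ge0$ and $\Gamma=\tilde O(1/\gamma)$ such that, for all $v$ and all $k\ge1$,*

$$\|v\|\le a_0\|v\|_Q,\quad\|A^{k-1}Bv\|\le a_k\|v\|_Q,\quad\sum_{k\ge0}a_k\le\Gamma,\quad\sum_{k\ge1}ka_k\le\frac\Gamma\gamma. \tag{6}$$

*Let $M^*$ be the comparator of Lemma 5 for the best $K\in\mathcal S$. Then*

$$\mathrm{Regret}_T^j=\tilde O\Big(\frac{n\sqrt T}{\gamma^3}\big(\nu+\|M^1-M^*\|_Q^2\big)+\frac{n\min\{\nu^2,T\}}{\gamma^4}\Big). \tag{7}$$

*Proof.* By (3), (4) and (6), the derivative of $\ell_{i,t}$ at a point of $\mathcal K$ in a direction $E$ is at most $GD\,\Gamma Z\|E\|_Q$. So Lemma 6 applies with $L=GD\Gamma Z$.

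Compare agent $j$ with the fixed controller $M^{j,t}$. Their inputs agree at time $t$. At time $t-k$ the inputs differ by at most $2k\rho Z$ in the $Q$-norm, by Lemma 6. Both inputs also have Euclidean norm at most $D$, by the definition of $\mathcal K$. Thus (3) and (6) give

$$\|x_{j,t}-x_t(M^{j,t})\|\le\xi:=\frac2\gamma\min\{\rho\Gamma Z,\ CD\}.$$

Assumption 2, with $r=D+\xi$, yields

$$f_{i,t}(x_{j,t},u_{j,t})-\ell_{i,t}(M^{j,t})\le G(D+\xi)\xi\le\frac{2L\rho}\gamma+G\xi^2 .$$

Summing over $i,t$ and adding Lemmas 5 and 6, we obtain

$$\mathrm{Regret}_T^j\le\frac{n\|M^1-M^*\|_Q^2}{2\eta}+\frac{7nTL\rho}\gamma+nTG\xi^2+8nmGD^2\sqrt T .$$

Here $m,D,\Gamma,Z^2=\tilde O(1/\gamma)$, while $\eta\le\gamma^3/\sqrt T$ and $1/\eta=\tilde O(\sqrt T/\gamma^3)$. Hence

$$L=\tilde O(\gamma^{-5/2}),\qquad\rho=\tilde O\big(\nu\sqrt{\gamma/T}\big),\qquad\xi=\tilde O\big(\gamma^{-2}\min\{\nu/\sqrt T,1\}\big).$$

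Substitution gives (7). $\blacksquare$

### B. Proof of Theorem 1

For $Q=I$, condition (6) holds with $a_0=1$, $a_k=C(1-\gamma)^{k-1}$ and $\Gamma=2C/\gamma$. Since $M^1,M^*\in\mathcal K$,

$$\|M^1-M^*\|_F^2\le8d_2\kappa^6h/\gamma=\tilde O(1/\gamma).$$

Moreover, $\min\{\nu^2,T\}$ is always at most $\nu\sqrt T$, and it is at most $\gamma\nu\sqrt T$ when $T\ge(\nu/\gamma)^2$. Both claims now follow from (7). $\blacksquare$

### C. Proof of Theorem 2

Let $c=1/(4\gamma^4\sqrt T)\le1/4$. For $b\in\{0,1-\gamma\}$, give every agent the costs

$$f_{i,t}=0\quad(t\le m+1),\qquad f_{i,t}(x,u)=c\big((\gamma+b)u-bx\big)^2\quad(t\ge m+2).$$

Since $b$ and $\gamma+b$ lie in $[0,1]$, Assumption 2 holds with $G=1$. For either value of $b$, the gain $K=b$ belongs to $\mathcal S$ and has zero cost.

All agents have the same iterate $M^t$. For $t\ge m+1$, the vector $z_t$ equals a constant $z$. Put $y_t=\gamma M^tz-b$, and choose $b$ so that $|y_1|\ge(1-\gamma)/2\ge1/6$.

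For $t\ge m+2$ we have $u_t(M)=Mz$ and $x_t(M)=Mz+1$, so $\ell_{i,t}(M)=c(\gamma Mz-b)^2$. In earlier rounds the iterate does not move. Nonexpansiveness of the projection, (4) and $h\ge\log T\ge\max\{1,\log(1/\gamma)\}$ give, for all $t$,

$$|y_{t+1}-y_t|\le2\eta c\gamma^2Z^2|y_t|=\frac{\sqrt{\log(1/\gamma)}}{2h^2T}|y_t|\le\frac{|y_t|}{2T}.$$

Hence $|y_t|\ge(1-\frac1{2T})^T|y_1|\ge1/12$ for all $t\le T$.

For $t\ge m+2$, the true input and state are $u_t=M^tz$ and $x_t=M^{t-1}z+1$. Therefore

$$\big|(\gamma+b)u_t-bx_t\big|=\Big|y_{t-1}+\frac{\gamma+b}\gamma(y_t-y_{t-1})\Big|\ge\Big(1-\frac1{2\gamma T}\Big)|y_{t-1}|\ge\frac1{24}.$$

Finally, $T\ge\gamma^{-8}$ implies $T\ge26$ and $m+1\le T^{1/8}\log(8T)+2\le T/2$. So at least $T/2$ rounds have network cost at least $nc/576$, and

$$\mathrm{Regret}_T^j\ge\frac{ncT}{1152}=\frac{n\sqrt T}{4608\,\gamma^4}.\qquad\blacksquare$$

### D. Proof of Theorem 3

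The definition of $Q$ gives $\|v\|\le\gamma^{-1/2}\|v\|_Q$ and $\|Fv\|\le\gamma^{-1}\|v\|_Q$. Let $\lambda_1,\dots,\lambda_{d_1}\in[0,1-\gamma]$ be the eigenvalues of $A$. Since $A^{k-1}B=A^{k-1}(I-A)F$, diagonalizing $A$ shows that (6) holds with

$$a_0=\gamma^{-1/2},\qquad a_k=\frac{\kappa^2}\gamma\sum_{l=1}^{d_1}\lambda_l^{k-1}(1-\lambda_l),\qquad\Gamma=\frac{2d_1\kappa^2}\gamma .$$

It remains to bound $\|M^*\|_Q$ when $M^*\ne0$. From $BK=(I-A)-(I-A_K)$ we get

$$FM_k^*=N_k-(I-A)^{-1}(I-A_K)N_k .$$

We have $\|N_k\|\le\kappa^2\sqrt{2/\gamma}$ and $\|(I-A)^{-1}\|\le\kappa^2/\gamma$. In Lemma 4(b), $\delta\ge\frac23(1-\alpha)$, so (2) gives $\|(I-A_K)N_k\|\le\sqrt3\,\kappa^2$. Thus $\gamma\|FM_k^*\|\le\sqrt{2\gamma}\,\kappa^2+\sqrt3\,\kappa^4\le3\kappa^4$, and

$$\|M^*\|_Q^2=\sum_{k=1}^h\big(\gamma\|M_k^*\|_F^2+\gamma^2\|FM_k^*\|_F^2\big)\le11\,d_1h\kappa^8=\tilde O(1).$$

Insert this and $M^1=0$ into (7), and use $\nu^2\le\gamma\nu\sqrt T$. $\blacksquare$
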